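# A Kolmogorov theorem for multivariate Brenier distribution functions and its application to non-parametric testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boeckel, Spokoiny and Suvorikova proved a Glivenko–Cantelli theorem for the empirical Brenier distribution function. We find the limit law of its largest error. Let $d\ge3$, let the data have a smooth strongly log-concave density on a smooth uniformly convex body, and let $T_n$ be the largest error among observations whose ranks lie in a fixed interior region. Then $d\log n\,(T_n/t_n-1)$ converges to the standard Gumbel law, for deterministic $t_n\asymp(\log n/n)^{1/d}$. The same holds for weighted maxima over the whole sample. The proof rests on the joint log-concavity of multivariate order statistics. It yields an asymptotically pivotal goodness-of-fit test.

## 1 Introduction

Two results of 1933 describe the empirical distribution function on the line. Glivenko and Cantelli showed that its largest error tends to zero, and Kolmogorov found the limit law of that error. In $\mathbb R^d$ a distribution function can be defined as the Brenier map $F$ from the law $\mu$ of the data to a reference measure $\nu$. Its empirical version assigns the observations to a grid $y_1,\dots,y_n$ according to the following rule.

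**Definition 1.1 (Cyclical monotonicity).** A vector $(x_1,\dots,x_n)\in(\mathbb R^d)^n$ is cyclically monotone with respect to the grid if
$$\sum_j\langle x_j,y_j\rangle\ge\sum_j\langle x_{\pi(j)},y_j\rangle\quad\text{for all permutations }\pi.$$
These vectors form a convex cone $\mathcal C$.

This approach goes back to Chernozhukov et al. (2017). Boeckel, Spokoiny and Suvorikova (2018, Theorem 2.3) proved that $\sup_{\mathbb R^d}|F_n-F|\to0$ almost surely when $\mu$ is compactly supported and $F$ is continuous. Further consistency theorems are due to Hallin et al. (2021), Ghosal and Sen (2022) and Segers (2022).

Ghosal and Sen also derive a local uniform rate from an $L^2$ rate. For two uniform samples on the torus, Goldman, Koch and Trevisan (2026) obtain displacement bounds of order $n^{-1/d}(\log n)^{1+1/d}$. Limit laws are known for smoothed maps at a point (Manole et al., 2023) and for potentials when $d\le3$ (González-Sanz, Mordant and Sheng, 2026).

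The main result here, Theorem 2.3, is a counterpart of Kolmogorov's theorem. It describes fluctuations of relative size $1/\log n$, which no first-order asymptotics can detect and which are smaller than the grid spacing. We know of no earlier limit law for the largest error in dimension $d\ge3$. The limit is of the same type as for the largest hole in a sample (Janson, 1987). Unlike a hole, however, each error depends on all observations through the optimal assignment. We handle this dependence through the convexity of $\mathcal C$, using Prékopa's theorem and Klartag's bound in the Kannan–Lovász–Simonovits problem.

Section 2 states the results and Section 3 gives the test. Proofs are in Appendix A, and the quoted theorems are in Appendix B.

## 2 Brenier distribution function

Throughout, $d\ge3$, $L=\log n$ and $r=(L/n)^{1/d}$. We use three assumptions.

* **(A1)** The measures $\mu,\nu$ have positive $C^\infty$ densities $f,g$ on compact uniformly convex sets $M,N$ with $C^\infty$ boundaries.
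* **(A2)** The grid points are distinct. They are the $\nu$-barycentres of the cells of a partition of $N$ into $n$ sets of mass $1/n$ and diameter $O(n^{-1/d})$.
* **(A3)** $-D^2\log f\ge c_0I$ on $M$, for some $c_0>0$.

An example is a Gaussian law truncated to an ellipsoid, with $\nu$ uniform on the unit ball.

Let $Q=\nabla\psi$ be the Brenier map from $\nu$ to $\mu$. The Brenier distribution function is $F=\nabla\varphi$, where $\varphi(x)=\max_{y\in N}(\langle x,y\rangle-\psi(y))$. By Lemma B.1, $F:M\to N$ is a smooth diffeomorphism with inverse $Q$.

**Definition 2.1 (Empirical Brenier distribution function).** The *order statistics* $(X_{(1)},\dots,X_{(n)})$ of an i.i.d. sample from $\mu$ are its rearrangement lying in $\mathcal C$. Let $\psi_n$ be any convex function on $\mathbb R^d$ with all subgradients in $M$ and $X_{(j)}\in\partial\psi_n(y_j)$; Rockafellar's construction gives one. Put $\varphi_n(x)=\max_{y\in N}(\langle x,y\rangle-\psi_n(y))$. Then $F_n$ is a selection of $\partial\varphi_n$ with $F_n(X_{(j)})=y_j$.

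Distinct permutations give distinct linear forms in Definition 1.1. The rearrangement is therefore almost surely unique, and the order statistics have density
$$n!\,\mathbf 1_{\mathcal C}(x_1,\dots,x_n)\prod_jf(x_j).\tag{2.1}$$
Under (A3) this density is strongly log-concave on $\mathbb R^{nd}$, a fact which is classical for $d=1$.

The first statement is preparatory and does not need (A3). Write $[\,\cdot\,]_{3/4}$ for the Hölder seminorm, and put
$$D_n=\sup\{|y-F(x)|:x\in\mathbb R^d,\ y\in\partial\varphi_n(x)\}.$$

**Proposition 2.2.** Assume (A1) and (A2). For large $n$ there are events $G_n$ with $\mathbb P(G_n^c)\le n^{-10}$ on which
$$D_n\le Cr,\qquad[\psi_n-\psi]_{3/4,N}\le Cr^{5/4},$$
and every ball of radius $r$ contains at most $CL$ observations.

For $K\subseteq N$ and a Lipschitz weight $W:K\to\mathbb R^{d\times d}$, not identically zero, define
$$T_n=\max_{j:\,y_j\in K}\bigl|W(y_j)\bigl(F_n(X_{(j)})-F(X_{(j)})\bigr)\bigr|.$$
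The basic case is $W=I$. The maximum is taken over observations because the other values of $F_n$ depend on the choice of $\psi_n$.

**Theorem 2.3 (Multivariate Kolmogorov theorem).** Assume (A1)–(A3), and let $K$ be a convex body in the interior of $N$. Let $t_n$ be the $e^{-1}$-quantile of $T_n$. Then $t_n\asymp(\log n/n)^{1/d}$ and
$$\mathbb P\Bigl(d\log n\,\Bigl(\frac{T_n}{t_n}-1\Bigr)\le z\Bigr)\longrightarrow\exp(-e^{-z}),\qquad z\in\mathbb R.$$
There is also $c_*>0$, independent of $W$, such that the same holds for $K=N$ whenever $\max_{\partial N}\|W\|\le c_*\max_N\|W\|$.

Taking $W=DQ$ gives the same law for the quantile error $\max_{y_j\in K}|X_{(j)}-Q(y_j)|$, since the two statistics differ by $O(r^2)$ on $G_n$.

These assumptions are stronger than those needed for consistency, and $t_n$ is not given in closed form. The limit law does not cover $d=2$, densities violating (A3), or the unweighted maximum up to $\partial N$.

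## 3 Non-parametric testing

Consider the hypothesis that the data have a given law $\mu$ satisfying the assumptions above. Take $W=I$ and an interior convex body $K$. Compute $T_n$ from the data, and $T_n'$ from one independent sample simulated from $\mu$.

**Corollary 3.1.** Under the hypothesis, $d\log n\,\log(T_n/T_n')$ converges to the standard logistic law. Rejecting when it exceeds $\log((1-\alpha)/\alpha)$ gives asymptotic level $\alpha$.

Indeed, $t_n$ cancels, and the difference of two independent standard Gumbel variables is logistic. One simulated assignment thus calibrates the test at every fixed level.

## Appendix A. Proofs

Positive constants $c,C$ may change between lines. Put $q(y)=|y|^2/2$ and $h(\rho)=\rho\log\rho-\rho+1$.

### A.1 Locality of Brenier potentials

This subsection is deterministic. Fix $C_0\ge1$. Constants depend on $d$ and $C_0$, and $R$ is large.

Call a convex function $v=q+u$ on $B_R$ *$R$-regular* if
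$$|u(y)-u(y')|\le C_0\min(|y-y'|,|y-y'|^{3/4}).$$
Say that $v$ *fits* a function $\rho\ge0$ with error $\eta$ if
$$\Bigl|\int_{B_R}\zeta(\nabla v)-\int\zeta\rho\Bigr|\le\eta$$
for every 1-Lipschitz $\zeta$ supported in $B_{R/2}$.

We show that $\rho$ nearly determines $v$ close to the origin. Lemma A.1 is related to estimates of Carlier, Delalande and Mérigot (2025). Lemma A.2 adapts the harmonic approximation method of Goldman, Huesmann and Otto (2021). The last step of Lemma A.3 quantifies Aleksandrov's comparison argument, as used by McCann (1995).

**Lemma A.1.** Let $v$ be $R$-regular, $1\le\ell\le R-2$ and $0<a\le1$. Suppose that measurable $p$ and $b\ge0$ on $B_\ell$ satisfy
$$v(y')\ge v(y)+\langle p(y),y'-y\rangle-b(y)\quad\text{for }|y'-y|\le1.$$
Then $\int_{B_\ell}|p-\nabla v|\le Ca\ell^d+Ca^{-1}\int_{B_\ell}b$.

*Proof.* In each coordinate direction,
$$a|p_k-\partial_kv|\le v(y+ae_k)+v(y-ae_k)-2v(y)+b(y).$$
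The second difference has integral at most $a^2\Delta v(B_{\ell+1})\le Ca^2\ell^d$. ∎

We next derive an energy inequality. Let $v$ be $R$-regular and fit $\rho$ with error $\eta$. Write $E(z,\ell)$ for the average of $|\nabla u|^2$ over $B(z,\ell)$. Suppose that $\ell\ge C_0$ and $B=B(z,4\ell)\subset B_{R/2}$, and let $m$ be the average of $u$ over $B$.

Take a cutoff $\chi$ equal to 1 on $B(z,2\ell)$ and supported in $B(z,3\ell)$, with $|\nabla\chi|\le C/\ell$. The function $\zeta=\chi^2(u-m)$ is $C$-Lipschitz. Convexity gives $u(\nabla v)\ge u+|\nabla u|^2/2$. With $\chi_+=\chi(\nabla v)$, it follows that on $B$
$$\begin{aligned}\zeta(\nabla v)-\zeta&\ge\tfrac12\chi_+^2|\nabla u|^2-|\chi_+^2-\chi^2|\,|u-m|\\&\ge\tfrac14\chi_+^2|\nabla u|^2-C\ell^{-2}|u-m|^2-C\ell^{-1}|\nabla u|^2.\end{aligned}$$
The left side vanishes outside $B$. Integrating,
$$E(z,\ell)\le\frac C{\ell^{d+2}}\int_B|u-m|^2+\frac C\ell E(z,4\ell)+\frac C{\ell^d}\Bigl(\eta+\ell^{3/4}\int_B|\rho-1|\Bigr).\tag{A.1}$$
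Since $h(\rho)\ge c\min(|\rho-1|,|\rho-1|^2)$,
$$\int_B|\rho-1|\le C\Bigl(\ell^d\int_Bh(\rho)\Bigr)^{1/2}\quad\text{if }\int_Bh(\rho)\le1.\tag{A.2}$$
Thus, when $\eta\le1$ and $\int h(\rho)\le1$,
$$E(z,\ell)\le C\ell^{-1/2}.\tag{A.3}$$

**Lemma A.2.** If $v$ is $R$-regular and fits $\rho=1$ with error $\eta\le R^{-1/2}$, then $|x|\le CR^{-c}$ for every $x\in\partial v(0)$.

*Proof.* Write $E(\ell)=E(0,\ell)$. We claim that there is $C_1\ge2$ such that, for each $\Theta\ge8$,
$$E(\ell)\le C_1E(\Theta\ell)+\eta\qquad\text{if }\ell_0(\Theta)\le\ell\le R/(8\Theta).$$
Otherwise there are counterexamples with $\ell\to\infty$. They satisfy $\eta<\Theta^dE(\Theta\ell)$. The functions
$$U=\frac{u(\ell\,\cdot)-m}{\ell\sqrt{E(\Theta\ell)}}$$
are bounded in $H^1(B_\Theta)$, so a subsequence converges in $L^2$. Test the fit with $\ell\zeta(\cdot/\ell)$, where $\zeta\in C_c^\infty(B_\Theta)$. Taylor's formula gives $\int\langle\nabla\zeta,\nabla U\rangle=O(1/\ell)$, so the limit is harmonic.

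By subharmonicity, the squared gradient of the limit has average at most 1 on $B_4$. Poincaré's inequality and (A.1) now bound $\limsup E(\ell)/E(\Theta\ell)$ independently of $\Theta$. This proves the claim.

Take $\Theta=C_1^4$ and $\ell_0\ge C_0$, and iterate up to a scale comparable with $R$. By (A.3),
$$E(\ell_0)\le CR^{1/4}(R^{-1/2}+\eta)\le CR^{-1/4}.$$
Finally, monotonicity gives $\langle\nabla u(y)-x,y\rangle\ge-|y|^2$. Hence $|\nabla u|\ge|x|/2$ on $B(x/4,|x|/16)$, and $|x|^{d+2}\le CE(\ell_0)$. ∎

**Lemma A.3 (Locality).** Suppose that two $R$-regular functions $v,v'$ fit the same $\rho$ with error $1/R$, and that $\int h(\rho)\le1$. Then $\operatorname{osc}_{B_1}(v'-v)\le CR^{-c}$.

*Proof.* Put $w=v'-v$ and $S=R^{1/(8d)}$.

**Step 1: averages.** Let $\kappa_\ell$ be a radial mollifier at scale $\ell$. By Newton's theorem, $\kappa_\ell-\kappa_{2\ell}=\Delta\zeta$ with $\zeta$ supported in $B_{2\ell}$, $|\nabla\zeta|\le C\ell^{1-d}$ and $|D^2\zeta|\le C\ell^{-d}$. Test both fits with translates of $\zeta$. Taylor's formula and (A.3) give
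$$|w*\kappa_\ell-w*\kappa_{2\ell}|\le C\ell^{-1/2}\quad\text{on }B_{4S},\qquad C_0\le\ell\le R/100.$$
At a scale comparable with $R$, the mollified function has gradient $O(R^{-1/4})$, by the Hölder bound. Summing over dyadic scales,
$$\operatorname{osc}_{B_{4S}}(w*\kappa_\ell)\le C\ell^{-1/2}+CR^{-1/8}.$$

**Step 2: a good annulus.** Some annulus of width $\sqrt S$ in $B_{2S}\setminus B_S$ carries at most $CS^{-1/2}$ of $\int h(\rho)$. Let $z$ lie in its middle third, and put $R_1=S^{1/(8d)}$. By (A.2), the $R_1$-regular function $v(z+\cdot)-\langle z,\cdot\rangle$ fits 1 with error $R_1^{-1/2}$. The same holds for $v'$.

Lemma A.2 gives $|\nabla w|\le CR^{-2c}$ on this middle third, for some small $c$. Apply Step 1 with $\ell=R^c$. After subtracting a constant from $v'$, we have $|w|\le\theta:=CR^{-c/2}$ within distance $10C_0$ of the middle sphere $\partial B_{S'}$.

**Step 3: comparison.** Let $J=v^*-v'^*$, with conjugates taken over $B_R$. On $B_{3S}$ it is $2C_0$-Lipschitz, and $J(x)$ lies between two values of $w$ at points within $C_0$ of $x$. Thus $\zeta=(J-\theta)_+\mathbf 1_{B_{S'}}$ is $C$-Lipschitz and vanishes near the sphere.

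Fenchel's inequality gives $J(\nabla v)\le w\le J(\nabla v')$. The gap in the second inequality is
$$b(y)=v(y)+v^*(\nabla v'(y))-\langle y,\nabla v'(y)\rangle.$$
So $\zeta(\nabla v')-\zeta(\nabla v)$ is nonnegative, and it is at least $b$ on $\Omega=\{w>\theta\}\cap B_{S'}$. The two fits imply $\int_\Omega b\le C/R$.

Apply Lemma A.1 with $a=R^{-1/2}$, taking $p=\nabla v'$ on $\Omega$ and $p=\nabla v$ elsewhere. For the compactly supported $C$-Lipschitz function $w_+=(w-\theta)\mathbf 1_\Omega$, Sobolev's inequality then gives
$$\|w_+\|_\infty^d\le C\|w_+\|_{d/(d-1)}\le C\int|\nabla w_+|\le CS^dR^{-1/2}=CR^{-3/8}.$$
Exchanging $v$ and $v'$ completes the proof. ∎

### A.2 Proof of Proposition 2.2

Let $\mu_n,\nu_n$ be the empirical measures of the sample and the grid. Let $\pi_n$ be the uniform measure on the pairs $(X_{(j)},y_j)$. Put $A=DF$ and $w_n=\varphi_n-\varphi$, which is $D_n$-Lipschitz.

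Call a bound *typical* if its failure probability can be made smaller than any given power of $1/n$ by enlarging its constant. The event $G_n$ is the intersection of the polynomially many typical bounds below. In Steps 2 and 3, the scales $r\le\delta\le\ell\le1$ have the form $2^kr$.

**Step 1: counts.** By Bernstein's inequality, typically $|\mu_n(\square)-\mu(\square)|\le Cra^{d-1}$ for all lattice cubes of side $a=2^kr\le1$. In particular, balls of radius $\ell\ge r$ have $\mu_n$-mass at most $C\ell^d$. Using cubes with $a\asymp\sqrt{r\ell}$ gives
$$\Bigl|\int\zeta\,d(\mu_n-\mu)\Bigr|\le C\ell^d(r/\ell)^{1/2}\tag{A.4}$$
simultaneously for all $\zeta$ supported in such a ball with $|\zeta|\le1$ and $\operatorname{Lip}\zeta\le1/\ell$.

**Step 2: displacements and gradients.** Fix a smooth vector field $\phi$ on $M$, tangent to $\partial M$ and vanishing outside $B=M\cap B(z,\ell)$, with $\ell^k|D^k\phi|\le1$ for $k\le2$. We claim that, typically, $D_n\le\delta$ implies
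$$\Bigl|\int\langle\phi(x),y-F(x)\rangle\,d\pi_n-\int\langle\phi,\nabla w_n\rangle\,d\mu\Bigr|\le C\ell^d\delta(\delta/\ell)^{1/4}.\tag{A.5}$$

Put $\mathsf c(x,y)=\varphi(x)-\langle x,y\rangle$. For a probability measure $\alpha$ on $M$ define
$$\mathcal S(\alpha)=\sup_{\operatorname{Lip}w\le\delta}\Bigl\{\int\min_{x\in M}\bigl(\mathsf c(x,y)+w(x)\bigr)\,d\nu_n(y)-\int w\,d\alpha\Bigr\}.$$
This is at most the $\mathsf c$-cost of any coupling of $\alpha$ and $\nu_n$. If $D_n\le\delta$, the choice $w=w_n$ gives
$$\mathcal S(\alpha)\ge\int\mathsf c\,d\pi_n-\int w_n\,d(\alpha-\mu_n).$$

Let $\Phi$ be the flow of $\phi$ at time $s=\pm\delta(\delta/\ell)^{1/4}$. It preserves $B$, and $\Phi_\#\mu=(1+k)\mu$, where $k$ vanishes outside $B$ and
$$|k|+\ell\operatorname{Lip}k\le C|s|/\ell,\qquad|k+sf^{-1}\operatorname{div}(f\phi)|\le Cs^2/\ell^2.$$
We turn the sample into one from $(1+k)\mu$ in two ways. The first replaces $X_i$ by $\Phi(X_i)$. The second replaces $X_i$, with probability $k_-(X_i)$, by a fresh point with law proportional to $k_+\mu$. Call the resulting empirical measures $\mu_n'$ and $\mu_n''$, and put
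$$S'=\mathcal S(\mu_n'),\qquad S''=\mathbb E[\mathcal S(\mu_n'')\mid X_1,\dots,X_n].$$

Condition on which observations lie in $B$ and on the values of the others. Typically at most $Cn\ell^d$ lie in $B$. Both $S'$ and $S''$ have bounded differences $2\delta\ell/n$ in these observations, and they have the same conditional mean. By McDiarmid's inequality, the conditional probability that $|S'-S''|>\Lambda s^2\ell^d$ is at most
$$2\exp(-c\Lambda^2n\delta^3\ell^{d-3})\le2n^{-c\Lambda^2}.$$

Now suppose $D_n\le\delta$. Moving $\pi_n$ by $\Phi$ gives
$$S'\le\int\mathsf c\,d\pi_n-s\int\langle\phi,y-F(x)\rangle\,d\pi_n+Cs^2\ell^d.$$
Let $\bar w$ be the mean of $w_n$ under the normalised $k_+\mu$, or any value of $w_n$ on $B$ if $k=0$. Then
$$S''\ge\int\mathsf c\,d\pi_n-\int(\bar w-w_n)k_-\,d\mu_n.$$
The last integrand is bounded by $C\delta|s|$ and has Lipschitz constant $C\delta|s|/\ell$. By (A.4), replacing $\mu_n$ by $\mu$ costs $O(s^2\ell^d)$. The resulting integral is
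$$\int(w_n-\bar w)k\,d\mu=s\int\langle\phi,\nabla w_n\rangle\,d\mu+O(s^2\ell^d).$$
Combining these bounds for both signs of $s$ proves (A.5).

**Step 3: the Hölder bound.** We smooth by a heat semigroup, as in Ambrosio, Stra and Trevisan (2019). Let $\mathcal L$, $P_t$ and $p_t$ be as in Lemma B.2. Put $\zeta=\ell^dp_{\ell^2}(z,\cdot)$, with $z$ in an $r^5$-net of $M$. Suppose $D_n\le\delta$.

Taylor's formula for $\zeta\circ Q$, together with Step 1, gives
$$\int\langle A^{-1}\nabla\zeta,y-F(x)\rangle\,d\pi_n=\int\zeta\circ Q\,d(\nu_n-\nu)-\int\zeta\,d(\mu_n-\mu)+O(\delta^2\ell^{d-2}).$$
The first term on the right is $O(n^{-2/d}\ell^{d-2})$, because the grid points are barycentres. The second is typically $O(\ell^d(\delta/\ell)^{5/4})$ by Bernstein's inequality, since $n\ell^d(\delta/\ell)^{5/2}\ge L$.

The field $\ell A^{-1}\nabla\zeta$ is tangent to $\partial M$. A partition of unity writes it as a combination of fields from Step 2, whose coefficients have bounded absolute sum by the Gaussian bounds. So (A.5) and integration by parts give
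$$|\mathcal LP_{\ell^2}w_n(z)|\le C(\delta/\ell)^{5/4}.$$
The function on the left is $Cr^{-3}$-Lipschitz, so the bound extends to all $z\in M$. As $P_t$ is a contraction,
$$\|\mathcal LP_tw_n\|_\infty\le C\delta^{5/4}t^{-5/8},\qquad\delta^2\le t\le1.$$
Integrate this in $t$. Use also $\|w_n-P_{\delta^2}w_n\|_\infty\le C\delta^2$, the bound $\|\nabla P_t\|_{\infty\to\infty}\le Ct^{-1/2}$, and the elliptic bound of Lemma B.2 at $t=1$. For $2\delta\le\ell\le1$ we get
$$\|w_n-P_{\ell^2}w_n\|_\infty+\ell\|\nabla P_{\ell^2}w_n\|_\infty\le C\delta^{5/4}\ell^{3/4}.$$
Hence $[w_n]_{3/4,M}\le C\delta^{5/4}$.

If $y\in N$ and $x\in\partial\psi_n(y)$, then $|x-Q(y)|\le C\delta$. So $u_n=\psi_n-\psi$ is $C\delta$-Lipschitz on $N$, and Fenchel's equality gives $|u_n+w_n\circ Q|\le C\delta^2$. Therefore, on $G_n$,
$$[u_n]_{3/4,N}\le C\max(D_n,r)^{5/4}.\tag{A.6}$$

**Step 4: conclusion.** Suppose that $D_n/r\to\infty$ along a sequence of realisations in $G_n$. By (A.4), $\mu_n\to\mu$ weakly. The Arzelà–Ascoli theorem and uniqueness of the Brenier map give $\operatorname{osc}_Nu_n\to0$. Strong convexity of $\psi$ gives $D_n^2\le C\operatorname{osc}_Nu_n\to0$.

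Let $y\in\partial\varphi_n(x)$ nearly attain $D_n$, and put $y_0=F(x)$. There is $x'\in\partial\psi_n(y)$ such that $x-x'$ lies in the normal cone of $N$ at $y$. Also $x-Q(y_0)$ lies in the normal cone at $y_0$. Hence
$$\langle Q(y)-Q(y_0),y-y_0\rangle\le\langle Q(y)-x',y-y_0\rangle,$$
and so $|x'-Q(y)|\ge cD_n$.

Pass to a subsequence. Take $z=y$ if $\operatorname{dist}(y,\partial N)/D_n\to\infty$; if this ratio stays bounded, take a nearest boundary point. With $A=A(Q(z))$, use the coordinates $A^{-1/2}(\cdot-z)/D_n$ on $N$ and $A^{1/2}(\cdot-Q(z))/D_n$ on $M$. Both domains converge to the same set $H$, which is $\mathbb R^d$ or a half-space. Indeed, $A$ maps the tangent half-space of $M$ onto that of $N$.

The rescaled $\psi_n$ converge along a subsequence to a convex $v=q+u$ on $H$. By (A.6), $u$ is Lipschitz and $3/4$-Hölder. By (A.4) and (A2), the normalised plans converge to a coupling of Lebesgue measure on $H$ with itself. Thus $\nabla v$ maps $H$ into $H$ and preserves Lebesgue measure.

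In the half-space case, $v$ is nondecreasing in the inward normal direction. Its even extension is therefore convex, and it retains all subgradients that lie in $H$. In both cases, Lemma A.2 with $R\to\infty$, applied at every point, shows that $u$ is constant. But the pairs $(y,x')$ converge to a subgradient pair with nonzero displacement. This contradiction gives $D_n\le Cr$, and (A.6) completes the proof. ∎

### A.3 Probability of a large error

In this subsection all indices refer to grid points in a fixed interior convex body $K$. Put
$$A(y)=DF(Q(y)),\qquad\sigma(y)=\sqrt{f(Q(y))g(y)},$$
with values $A_j,\sigma_j$ at $y_j$. Write $j\sim k$ if $|y_j-y_k|\le rL$.

**Proposition A.4.** Assume (A1) and (A2). There are numbers $\gamma_n\asymp1$ and $\varepsilon_0=L^{-a}$, with $0<a<1$, for which the vectors
$$\xi_j=\frac{\sigma_j^{1/d}}{r\gamma_n}A_j^{1/2}\bigl(X_{(j)}-Q(y_j)\bigr)$$
satisfy the following for large $n$. For $\lambda^d\in[1/3,3]$, all $j$, and all unit vectors $e$:

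1. $\mathbb P(|\xi_j|>\lambda)\le\exp(-L(\lambda^d-\varepsilon_0))$.
2. If $j\not\sim k$, then $\mathbb P(|\xi_j|>\lambda,\ |\xi_k|>\lambda)\le\exp(-L(2\lambda^d-\varepsilon_0))$.
3. With probability at least $\exp(-L(\lambda^d+\varepsilon_0))$,
$$\langle\xi_j,e\rangle>\lambda,\qquad\max_{k\sim j}|\xi_k|\le\lambda+\varepsilon_0,\qquad\max_{k\not\sim j}|\xi_k|\le1+\varepsilon_0.$$

*Proof.* Let $R=L^{c_1}$, with $c_1>0$ so small that each of the finitely many powers of $R$ below is at most $L^{1/(100d)}$.

**Step 1: local pictures.** For $\lambda^d\in[1/4,4]$ put $\delta=\lambda r\sigma_j^{-1/d}$ and
$$\hat x=A_j^{1/2}(x-Q(y_j))/\delta,\qquad\hat y=A_j^{-1/2}(y-y_j)/\delta.$$
On $B_{3R}$, both $n\mu$ and $n\nu$ have density $\lambda^dL(1+O(rR))$ in these coordinates. Define
$$v_{j,\lambda}(\hat y)=\delta^{-2}\bigl(\psi_n(y)-\langle Q(y_j),y\rangle\bigr).$$
By Proposition 2.2, on $G_n$ these functions are $3R$-regular with a common constant $C_0$, which we now fix.

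On the cell of $y_k$ put $p=\hat X_{(k)}$. Lemma A.1 applies with $b=CL^{-1/d}$ and $a=L^{-1/(2d)}$. Hence, for 1-Lipschitz $\zeta$ supported in $B_R$,
$$\Bigl|\int_{B_{2R}}\zeta(\nabla v_{j,\lambda})-\frac1{\lambda^dL}\sum_i\zeta(\hat X_i)\Bigr|\le R^{-2}.\tag{A.7}$$
Let $\rho_{j,\lambda}$ be the histogram of $(\lambda^dL)^{-1}\sum_i\delta_{\hat X_i}$ on the lattice cubes of side $R^{-d-2}$ that meet $B_{R/2}$. Set it equal to 1 elsewhere. By (A.7), $v_{j,\lambda}$ fits $\rho_{j,\lambda}$ with error $CR^{-2}\le1/R$.

Define $\gamma_n$ as the supremum of $|x|$ over $x\in\partial v(0)$, where $v$ is $R$-regular and fits, with error $1/R$, some $\rho$ with $\int h(\rho)\le1$. Clearly $\gamma_n\le C_0$. A fixed small $u\in C_c^\infty$ shows that $\gamma_n\ge c(d)>0$. By this definition, on $G_n$,
$$\int h(\rho_{j,\lambda})\le1\quad\Longrightarrow\quad|\xi_j|\le\lambda.\tag{A.8}$$

**Step 2: upper bounds.** On $G_n$ each cube contains at most $L^2$ observations. This leaves $\exp(o(\sqrt L))$ possible histograms. By the multinomial formula, a histogram $\rho$ with counts $k_\square$ has probability at most
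$$2\prod_\square e^{-n\mu(\square)}\frac{(n\mu(\square))^{k_\square}}{k_\square!}\le4\exp\Bigl(-\lambda^dL\int h(\rho)\Bigr).\tag{A.9}$$
With (A.8), this proves assertion 1. If $j\not\sim k$, the two families of cubes are disjoint in $M$. Applying (A.9) to their union proves assertion 2.

**Step 3: lower bound.** The class defining $\gamma_n$ is rotation invariant. Choose $(v,\rho)$ in it with $\gamma'e\in\partial v(0)$ and $\gamma'\ge\gamma_n-1/R$. Let $\bar\rho$ be the cube averages of $\rho$ on the cubes above, and 1 elsewhere. Then $\int h(\bar\rho)\le1$, and $\bar\rho$ is bounded by a power of $R$. Put $b_0=R^{-c/2}$, with $c$ from Lemma A.3.

Let $\tilde{\mathbb P}$ be the law of an i.i.d. sample with density proportional to $\bar\rho(\hat x+b_0e)f(x)$. The normalising factor is $1+O(n^{-1}L^2)$. Under $\tilde{\mathbb P}$, the log-likelihood ratio has mean $\lambda^dL\int h(\bar\rho)+o(1)$ and variance at most $LR^C$. With $\tilde{\mathbb P}$-probability tending to one, the following all hold.

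* The likelihood ratio is at most $\exp(\lambda^dL+L^{2/3})$, by Chebyshev's inequality.
* The histogram of the points $\hat X_i+b_0e$ is uniformly within $L^{-1/3}$ of $\bar\rho$, by Bernstein's inequality.
* For all $k\sim j$ and $\lambda'=\lambda+L^{-1/5}$, we have $\int h(\rho_{k,\lambda'})\le1$. Indeed, these at most $L^C$ histograms are within $L^{-1/3}$ of their means. Jensen's inequality then bounds the integral by $(\lambda/\lambda')^d+L^{-1/4}$.
* For all $k\not\sim j$ and $\lambda''=1+L^{-1/5}$, we have $\int h(\rho_{k,\lambda''})\le1$. Indeed, these cubes miss the tilted region, so (A.9) still applies. A union bound over $k$ suffices, since counts above $L^2$ have probability $n^{-\omega(1)}$.

These events and $G_n$ therefore hold together with $\mathbb P$-probability at least $\frac14\exp(-\lambda^dL-L^{2/3})$. On their intersection, (A.8) gives the required upper bounds for all $|\xi_k|$.

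On the same event, the function
$$v'(y)=v_{j,\lambda}(y-b_0e)+b_0\langle e,y\rangle$$
is $R$-regular and, by (A.7), fits $\rho$ with error $1/R$. It has the subgradient $\gamma_n\xi_j/\lambda+b_0e$ at $b_0e$. By Lemma A.3,
$$\frac{\gamma_n}\lambda\langle\xi_j,e\rangle+b_0\ge\frac{v'(b_0e)-v'(0)}{b_0}\ge\gamma'-\frac{CR^{-c}}{b_0}.$$
Thus $\langle\xi_j,e\rangle\ge\lambda-Cb_0$. Increasing $\lambda$ by a multiple of $b_0$, and taking the exponent in $\varepsilon_0$ small, proves assertion 3. ∎

### A.4 Maxima of log-concave vectors

Proposition A.4 determines probabilities only up to factors $n^{o(1)}$. The next result shows that, under log-concavity, this suffices for a limit law.

**Proposition A.5.** For each $n$, let $(Z_i)_{i\in I}$ be non-constant affine functions of a vector with a log-concave density on $\mathbb R^{nd}$. Assume the following, with $\varepsilon\asymp L^{-a}$ and $0<a<1$.

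* $nL^{-C}\le|I|\le nL^C$, and $I$ carries a symmetric reflexive relation $\sim$ with at most $L^C$ neighbours per index.
* The covariance matrix $\Sigma$ of $Z$ satisfies $\Sigma_{ii}\le C$ and $\|\Sigma\|_{\rm op}\le n^{1-c}$.
* For $s^d\in[1/2,2]$ and $k\not\sim i$, writing $Z^{(i)}=\max_{l\not\sim i}Z_l$,
$$\mathbb P(Z_i>s)\le e^{-L(s^d-\varepsilon)},\qquad\mathbb P(Z_i>s,\ Z_k>s)\le e^{-L(2s^d-\varepsilon)},$$
$$\mathbb P\Bigl(Z_i>s,\ \max_{l\sim i}Z_l\le s+\varepsilon,\ Z^{(i)}\le1+\varepsilon\Bigr)\ge e^{-L(s^d+\varepsilon)}.$$

Put $Z^*=\max_iZ_i$. Then there are $\tau_n=1+O(\sqrt\varepsilon)$ such that $dL(Z^*-\tau_n)$ converges to the standard Gumbel law.

*Proof.* Put $\beta=L\varepsilon^{-1/2}$ and $\beta'=L\varepsilon^{-1/4}$. Large values may come in clusters, so we weight each index against its neighbours:
$$\omega_i=\frac{e^{\beta Z_i}}{\sum_{k\sim i}e^{\beta Z_k}},\qquad p_i(s,t)=\mathbb E\Bigl[\omega_i\,\mathbf 1_{\{Z_i>s\}}\,e^{-\beta'(Z^{(i)}-t)_+}\Bigr].$$
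For $t=\infty$ the last factor is 1.

**Step 1: a ratio limit.** The integrand is jointly log-concave in $(Z,s)$. By Prékopa's theorem, $s\mapsto-\log p_i(s,t)$ is convex.

On the event in the last hypothesis, $\omega_i\ge L^{-C}e^{-\beta\varepsilon}$. Hence $-\log p_i(s,\infty)=Ls^d+O(L\sqrt\varepsilon)$. We may therefore choose $\tau_n=1+O(\sqrt\varepsilon)$ with
$$\sum_ip_i(\tau_n,\infty)=1.$$
For $t\ge1-C\sqrt\varepsilon$, the same hypotheses give
$$-\log p_i(s,t)=Ls^d+O(L\varepsilon^{1/4}).$$
Take difference quotients with step $\varepsilon^{1/8}$. By convexity, both one-sided derivatives in $s$ equal $dL(1+O(\varepsilon^{1/8}))$ when $|s-1|\le\varepsilon^{1/8}$.

Write $s(z)=\tau_n+z/(dL)$ and $\Gamma=(\log L)^2$. Uniformly in $i$, in such $t$, and in $|z|,|z'|\le\Gamma+1$, we obtain
$$p_i(s(z),t)=(1+o(1))\,e^{z'-z}\,p_i(s(z'),t).\tag{A.10}$$

**Step 2: concentration at a lower level.** Define
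$$\mathcal N=\sum_i\omega_i\int_{-\Gamma-1}^{-\Gamma}\mathbf 1_{\{Z_i>s(z)\}}\,dz,\qquad m=\mathbb E\mathcal N.$$
By (A.10), $m\asymp e^\Gamma$, which exceeds every fixed power of $L$.

Put $Y_i=\omega_i\mathbf 1_{\{Z_i>s(-\Gamma-1)\}}$, so that $\sum_i\mathbb EY_i\le Cm$. As a function of $Z$, the variable $\mathcal N$ is Lipschitz, and almost surely $|\partial_k\mathcal N|\le C\beta\sum_{i\sim k}Y_i$. Klartag's inequality (Lemma B.3) gives
$$\operatorname{Var}\mathcal N\le CL\beta^2\sum_{k,k'}|\Sigma_{kk'}|\sum_{i\sim k,\ i'\sim k'}\mathbb E[Y_iY_{i'}].$$
Terms with $i\sim i'$ contribute at most $L^Cm$. For the others, $\mathbb E[Y_iY_{i'}]\le n^{-2+o(1)}$, while
$$\sum_{k,k'}|\Sigma_{kk'}|\le|I|\sqrt{\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma}\le n^{2-c/2+o(1)}.$$
Thus $\operatorname{Var}\mathcal N\le L^Cm+o(1)$, and $\mathcal N/m\to1$ in $L^2$.

We have $Z^{(i)}=Z^*$ for all but $L^C=o(m)$ indices $i$. Use (A.10) to compare level $z$ with the levels $z'\in[-\Gamma-1,-\Gamma]$, and sum over $i$. Uniformly for bounded $z,z_0$,
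$$\begin{aligned}\sum_ip_i(s(z),s(z_0))&=e^{-z}\,\mathbb E\Bigl[\frac{\mathcal N}m\,e^{-\beta'(Z^*-s(z_0))_+}\Bigr]+o(1)\\&=e^{-z}\,\mathbb Ee^{-\beta'(Z^*-s(z_0))_+}+o(1).\end{aligned}\tag{A.11}$$

**Step 3: identification of the limit.** Along a subsequence, $\mathbb P(Z^*\le s(z))$ converges to a nondecreasing function $G(z)$ at its continuity points. Since $\beta'/L\to\infty$, the last expectation in (A.11) tends to $G(z_0)$ at these points.

Fix continuity points $z_0<z_1<z_2$, and write $s_k=s(z_k)$. Put $\theta=\varepsilon^{1/4}/L$. Then $L\theta\to0$ and $L^Ce^{-\beta\theta}\to0$.

For an upper bound, let $J=\{i:Z_i>Z^*-\theta\}$. Every denominator defining a weight $\omega_i$ is at most $(1+o(1))\sum_{k\in J}e^{\beta Z_k}$. Hence $\sum_{i\in J}\omega_i\ge1-o(1)$ deterministically. It follows that
$$\mathbb P(s_1<Z^*\le s_2)\le(1+o(1))\sum_i\bigl(p_i(s_1-\theta,s_2)-p_i(s_2,s_2)\bigr).$$
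Likewise $\mathbb P(Z^*>s_1)\le(1+o(1))\sum_ip_i(s_1-\theta,\infty)\to e^{-z_1}$, so $G(+\infty)=1$.

For a lower bound, consider the random sum
$$\sum_i\omega_i\,\mathbf 1_{\{s_1<Z_i\le s_2\}}\,e^{-\beta'(Z^{(i)}-s_0)_+}.$$
Terms with $Z^{(i)}>s_1$ have total expectation at most $e^{-\beta'(s_1-s_0)}\sum_ip_i(s_1,\infty)=o(1)$. For each remaining $i$, every index with value above $s_1$ is a neighbour of $i$. The remaining terms therefore sum to at most 1. Their sum is zero if $Z^*\le s_1$, and at most $L^Ce^{-\beta\theta}$ if $Z^*>s_2+\theta$. Thus
$$\sum_i\bigl(p_i(s_1,s_0)-p_i(s_2,s_0)\bigr)\le\mathbb P(s_1<Z^*\le s_2+\theta)+o(1).$$

By (A.11), the two bounds give
$$(e^{-z_1}-e^{-z_2})G(z_0)\le G(z_2)-G(z_1)\le(e^{-z_1}-e^{-z_2})G(z_2).$$
So $G$ is locally Lipschitz and $G'=e^{-z}G$. With $G(+\infty)=1$, this forces $G(z)=\exp(-e^{-z})$. ∎

### A.5 Proof of the multivariate Kolmogorov theorem

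Let $K$ be an interior convex body. Put $V=\sigma^{-1/d}WA^{1/2}$ on $K$, and $v_*=\max_K\|V\|>0$. Let $\mathcal E$ be a $1/L$-net of the unit sphere with $O(L^{d-1})$ points. For $y_j\in K$ and $e\in\mathcal E$ define
$$Z_{j,e}=\langle V(y_j)\xi_j,e\rangle/v_*.$$
These are affine functions of the order statistics. Taylor's formula for $F$ gives, on $G_n$,
$$\frac{T_n}{r\gamma_nv_*}=\max_{j,e}Z_{j,e}+O(L^{-2}).\tag{A.12}$$

For $\varepsilon_1\in\{\varepsilon_0,\varepsilon_0^{1/3}\}$ let
$$I(\varepsilon_1)=\{(j,e):|V(y_j)^{\mathsf T}e|\ge(1-\varepsilon_1)v_*\},$$
with $(j,e)\sim(k,e')$ when $j\sim k$. We check the hypotheses of Proposition A.5 with $\varepsilon=C\varepsilon_1$.

* Since $V$ is Lipschitz and $K$ is a convex body, $|I(\varepsilon_1)|\ge cn\varepsilon_1^d$. Also $|I(\varepsilon_1)|\le CnL^{d-1}$, and each index has $O(L^{2d})$ neighbours.
* We have $|Z_i|\le C$ on $G_n$ and $|Z_i|\le C/r$ always, so $\Sigma_{ii}\le C$. By (2.1), (A3) and the Brascamp–Lieb inequality, the order statistics have covariance at most $c_0^{-1}I$. Hence $\|\Sigma\|_{\rm op}\le CL^{d-1}r^{-2}=n^{2/d+o(1)}$, and $2/d<1$.
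* Since $Z_{j,e}\le|\xi_j|$, assertions 1 and 2 of Proposition A.4 give the upper probability bounds. Assertion 3 gives the lower bound, when applied in the direction of $V(y_j)^{\mathsf T}e$ with $\lambda=s/(1-\varepsilon_1)$.

Proposition A.5 for $I(\varepsilon_0)$ shows that the maximum in (A.12) exceeds $1-C\sqrt{\varepsilon_0}$ with probability tending to one. By assertion 1 and a union bound, $\max_j|\xi_j|\le1+\varepsilon_0$ with probability tending to one. Indices outside $I(\varepsilon_0^{1/3})$ then have values at most $(1-\varepsilon_0^{1/3})(1+\varepsilon_0)$, so they do not attain the maximum.

Apply Proposition A.5 to $I(\varepsilon_0^{1/3})$. Since $\tau_n\to1$, (A.12) gives the Gumbel limit with $r\gamma_nv_*\tau_n\asymp r$ in place of $t_n$. The Gumbel distribution function is continuous, strictly increasing, and equal to $e^{-1}$ at zero. Hence $t_n=r\gamma_nv_*\tau_n(1+o(1/L))$, which proves the first assertion.

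For $K=N$, normalise $\max_N\|W\|=1$. Choose an interior convex body $K'$ containing a maximiser of $\|W\|$, with $\|W\|\le2c_*$ outside $K'$. With probability tending to one, the maximum over $K'$ is at least $cr$. Here $c$ does not depend on $W$ or $K'$, because $\gamma_n\ge c(d)$ and $v_*\ge c$. By Proposition 2.2, the remaining terms are at most $2c_*Cr$. For small $c_*$ the maxima over $N$ and $K'$ therefore agree with probability tending to one. ∎

## Appendix B. Auxiliary results

**Lemma B.1 (Caffarelli, 1996; Urbas, 1997).** Under (A1), the Brenier map $Q:N\to M$ is a $C^\infty$ diffeomorphism up to the boundary, and $DQ$ is symmetric positive definite.

**Lemma B.2 (Heat kernel bounds).** Under (A1), let $\mathcal L=f^{-1}\operatorname{div}(f(DF)^{-1}\nabla\,\cdot)$ on $M$, with the conormal boundary condition. It generates a Markov semigroup $P_t$ whose kernel $p_t$ with respect to $\mu$ is symmetric and satisfies
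$$|D_x^kp_t(z,x)|\le Ct^{-(d+k)/2}e^{-c|x-z|^2/t},\qquad0<t\le1,\quad k\le3$$
(Eidel'man and Ivasishen, 1970). Moreover, $\|\nabla\zeta\|_\infty\le C\|\mathcal L\zeta\|_\infty$ for smooth $\zeta$ satisfying the boundary condition, by the $W^{2,p}$ estimates of Agmon, Douglis and Nirenberg (1959).

**Lemma B.3 (Log-concave measures).**

1. (Prékopa, 1973.) Marginals of log-concave functions are log-concave.
2. (Brascamp and Lieb, 1976.) A probability density $e^{-U}$ on a convex set, with $D^2U\ge c_0I$, has covariance at most $c_0^{-1}I$.
3. (Klartag, 2023.) If $X$ has a log-concave density on $\mathbb R^m$, $m\ge2$, then every Lipschitz function $H$ satisfies
$$\operatorname{Var}H(X)\le C\log m\;\mathbb E\bigl\langle\operatorname{Cov}(X)\nabla H(X),\nabla H(X)\bigr\rangle,$$
with $C$ universal. This is the bound for isotropic measures after an affine change of variables.
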